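# Minimax Regret, up to Logarithms, of Data-Driven Tracking for Non-Explosive Descriptor Systems with Application to Water Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact data, a sufficiently exciting initial segment of a descriptor system's trajectory represents all later windows of that trajectory. This needs no controllability, and the segment length does not depend on the length of the run. We determine what the corresponding learning phase costs under Gaussian sensor noise of level $0<\sigma\le1$. We consider $K$ steps of quadratic tracking with bounded inputs, a positive definite input weight and a nonzero weighted reference. The plants are regular, their outputs are bounded over the run, and the minimal polynomial of their slow subsystem has degree at most $\delta$ with roots in the closed unit disc. For large $K$, we prove that the minimax regret is

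$$\max\{1,\ \sigma^{2/(4\delta+1)}K^{4\delta/(4\delta+1)}\}$$

up to a factor $O(\log^3K)$. The nilpotency index does not affect the exponent, and the state dimension does not affect the bounds. The lower bound comes from two slow water networks, with time constants of order $K$, that differ in one valve. The upper bound is attained by a controller that assumes no controllability, observability or stability margin.

## 1. Introduction

Descriptor systems couple difference equations with algebraic constraints, and are standard models of power and water networks [1]. Such networks contain modes that the actuators cannot move, such as reservoir heads, and modes that they move very slowly, such as the levels of large tanks. A controller designed from data must cope with both without knowing in advance which is which.

For exact data this difficulty has been overcome. Willems' fundamental lemma [2], on which data-enabled predictive control (DeePC) [3] rests, was carried over to descriptor systems by Schmitz et al. [4] and to uncontrollable systems by Yu et al. [5]. Zhang et al. [6] combined the two extensions. By their Corollary 1, an initial segment that is persistently exciting of order $L+\delta+s-1$ parameterizes every length-$L$ window of the same trajectory. Here $\delta$ bounds the degree of the minimal polynomial of the slow subsystem, and $s$ is the nilpotency index. Their online DeePC therefore needs only a learning phase of fixed length, however long the run. A predictive controller for noisy descriptor systems has since been proposed in [7]. We ask whether any controller can keep the cost of learning bounded under noise when nothing is assumed about controllability.

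This cost is usually measured by regret. For linear-quadratic problems the benchmark rate over $K$ steps is $\sqrt K$. It is optimal for state feedback [8], and is attained up to logarithms for stable, partially observed systems [9]. A recent classification on fixed parameter sets also finds exponents of at most $1/2$ [10]. The constants, however, depend on the plant. They can diverge as controllability is lost [11] and can be exponential in the controllability index [12]. These works allow process noise and leave the input unconstrained, so they treat a different model. They indicate that $\sqrt K$ should fail near uncontrollability, but do not give the rate that replaces it.

In this paper, we find that rate for the tracking cost and input constraint of [6], over plants with bounded outputs and no finite eigenvalue outside the closed unit disc. At a fixed noise level, every controller has worst-case regret at least of order $K^{4\delta/(4\delta+1)}$. The exponents are thus $4/5,\ 8/9,\ 12/13,\dots$ for $\delta=1,2,3,\dots$. The bound holds with $\delta-1$ in place of $\delta$ even if the transfer function is known and only uncontrollable modes are uncertain. We then construct a controller that attains the first bound over the whole class, up to a factor $\log^3K$. To our knowledge, neither bound was known, even for $E=I$.

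Several tools are borrowed. The lower bound uses Le Cam's two-point method [13] with moment matching, as in the estimation of finite mixtures [14]. Lemma 1 is an elementary inequality of Turán type [15], and decimated recurrences were used for identification in [16]. Denoising under an unknown recurrence is studied in [17]. The least-squares argument follows [18], time reversal for evaluating adjoints appears in [19], and Lemma 6 is in the spirit of Wiener's lemma for matrices with monotone off-diagonal decay [20].

Notation: Intervals $[a,b)$ consist of integers, $e_j$ is a standard basis vector, and $*$ is convolution. For a signal $x$, let $\|x\|_I^2=\sum_{k\in I}\|x(k)\|^2$. For $x$ on $[0,K)$, extended by zero, let

$$|x|_h=\sup_{a\in\mathbb Z}h^{-1/2}\|x\|_{[a,a+h)}.$$

Covering long intervals by short ones gives $|x|_{h'}\le\sqrt2\,|x|_h$ for $h'\ge h$. Constants, including those in $\lesssim$, $\gtrsim$, $O(\cdot)$ and "$K$ large", depend only on the parameters $\delta,s,m,p,M,Q,R,y^{\rm r}$ defined below.

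## 2. Preliminaries

A *plant* is a regular descriptor system

$$Ex(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k)+Du(k),\tag{1}$$

with $u(k)\in\mathbb R^m$ and $y(k)\in\mathbb R^p$, together with an initial slow state $z_1(0)$. Let $(A_1,B_1,C_1)$ and $(N,B_2,C_2)$ be the slow and fast parts of its quasi-Weierstraß form [1]. The fast part may be absent. An input is *admissible* if $u(k)\in[-1,1]^m$ on $[0,K)$ and $u(k)=0$ elsewhere. On $[0,K)$,

$$y=f+g*u,\qquad f(k)=C_1A_1^kz_1(0),\qquad g(k)=\begin{cases}C_1A_1^{k-1}B_1,&k>0,\\ D-C_2B_2,&k=0,\\ -C_2N^{-k}B_2,&k<0.\end{cases}\tag{2}$$

We write $G$ for the block Toeplitz matrix of $u\mapsto g*u$ on $[0,K)$.

**Definition 1 (Plant class).** Let $\delta,s\ge1$ be integers and $M\ge1$. The class $\mathcal P_K$ consists of the plants, of any state dimension, such that

1. $N^s=0$;
2. the minimal polynomial of $A_1$ has degree at most $\delta$;
3. the plant is *non-explosive*: the eigenvalues of $A_1$ lie in the closed unit disc;
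4. $|y_i(k)|\le M$ for all $i$, all $k\in[0,K)$ and all admissible inputs.

Let $K>\delta+s$. Choosing the input signs to maximize $|y_i(0)|$ and $|y_i(K-1)|$, and also taking $u=0$, gives

$$\sum_{k<K}|g_{ij}(k)|\le2M,\qquad \max_{0\le k<K}|f_i(k)|\le M.\tag{3}$$

The measurements are $\tilde y(k)=y(k)+\sigma\xi(k)$, where the $\xi(k)$ are independent standard Gaussian vectors. For $Q\succeq0$, $R\succ0$ and a reference $y^{\rm r}$, the cost is

$$J(u)=\sum_{k=0}^{K-1}\Big((y(k)-y^{\rm r})^\top Q(y(k)-y^{\rm r})+u(k)^\top Ru(k)\Big).$$

Its unique admissible minimizer is denoted by $u^*$.

**Definition 2 (Policy and regret).** A *policy* generates an admissible input, choosing $u(k)$ from $\tilde y(0),\dots,\tilde y(k-s)$ and independent randomness. It may use $K$, $\sigma$ and the parameters of the class and cost. Its *regret* on a plant is $\mathbb E J(u)-J(u^*)$.

The delay makes the loop well posed, because $y(k)$ can depend on $u(k+s-1)$. For $s=1$ it is ordinary causal feedback. Throughout, we put

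$$\tau_\delta=\max\{1,\ \sigma^{2/(4\delta+1)}K^{4\delta/(4\delta+1)}\}.$$

Let $\mathcal E_d$ be the set of complex sequences on $\mathbb N_0$ that satisfy a linear recurrence whose characteristic polynomial is monic of degree $d$ with roots in the closed unit disc. For plants in $\mathcal P_K$, the entries of $f$ and of $g(\cdot+1)$ lie in $\mathcal E_\delta$. Differences of two such entries lie in $\mathcal E_{2\delta}$.

**Lemma 1.** Let $a\in\mathcal E_d$.

(a) For all integers $h\ge1$ and $n\ge0$, $\ \|a\|_{[nh,(n+1)h)}\le(2n+1)^{d-1}\|a\|_{[0,dh)}$.

(b) On any interval $[0,T)$, $|a|$ has a nonincreasing majorant $\phi$ with $\sum_{k<T}\phi(k)\le c_d\sum_{k<T}|a(k)|$, where $c_d$ depends only on $d$.

**Proof:** The polynomial $\prod_j(z^h-\lambda_j^h)$ is divisible by $\prod_j(z-\lambda_j)$. Hence each decimated sequence $b(n)=a(i+nh)$ lies in $\mathcal E_d$, with roots $\lambda_j^h$.

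(a) Every $b\in\mathcal E_d$ satisfies $|b(n)|\le(2n+1)^{d-1}\max_{j<d}|b(j)|$. This is clear for $d=1$. For $d>1$, take one of its roots $\lambda$ and put $b'(n)=b(n+1)-\lambda b(n)$. Then $b'\in\mathcal E_{d-1}$ and $|b(n)|\le|b(0)|+\sum_{j<n}|b'(j)|$. Induction gives the factor $1+2n(2n+1)^{d-2}\le(2n+1)^{d-1}$. Now square this bound for the decimated sequences and sum over $i\in[0,h)$.

(b) Let $k\ge2d$ and $1\le h\le k/(2d)$. The decimated recurrence gives $|a(k)|\le\sum_{j=1}^d\binom dj|a(k-jh)|$. Averaging over $h$ yields

$$|a(k)|\le\frac{c_d'}{k+1}\sum_{k/2\le i\le k}|a(i)|.$$

This also holds for $k<2d$ if $c'_d\ge2d$. Take $\phi(k)=c_d'\sum_{k/2\le i<T}|a(i)|/(i+1)$. Each index $i$ occurs for at most $2i+1$ values of $k$, so $c_d=2c_d'$ works. $\square$

## 3. Regret Lower Bound for Water Networks

We look for two plants that produce almost the same early outputs but call for different early inputs. In this section and the next, we assume $Qy^{\rm r}\ne0$ and order the outputs so that $b:=(Qy^{\rm r})_1\ne0$. Then $Q_{11}>0$.

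**Lemma 2.** Let $\sigma>0$ and $T\le K$. Suppose two plants with $N^s=0$ have optimal inputs $u_0^*,u_1^*$ and outputs $y^0,y^1$ such that

1. $\|u_0^*(k)-u_1^*(k)\|\ge\gamma$ for all $k\in[0,T)$;
2. $\|y^0-y^1\|_{[0,T)}\le\sigma$ whenever both receive the same admissible input.

Then every policy has regret at least $\lambda_{\min}(R)\gamma^2T/8$ on one of them.

**Proof:** Let $\mathbb P_\theta$ be the joint law of the policy's randomness and $\tilde y(0),\dots,\tilde y(T-1)$ under plant $\theta$. These variables determine $u$ on $[0,T)$. By the chain rule,

$$\mathrm{KL}(\mathbb P_0,\mathbb P_1)=\frac1{2\sigma^2}\,\mathbb E_0\|y^0-y^1\|^2_{[0,T)}\le\frac12.\tag{4}$$

By Pinsker's inequality, the measure $\min(\mathbb P_0,\mathbb P_1)$ has mass at least $1/2$. Strong convexity gives $J_\theta(u)-J_\theta(u_\theta^*)\ge\lambda_{\min}(R)\|u-u^*_\theta\|^2_{[0,T)}$. For every $u$, the two right-hand sides sum to at least $\lambda_{\min}(R)\gamma^2T/2$. Integrating against $\min(\mathbb P_0,\mathbb P_1)$ proves the claim. $\square$

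**Lemma 3.** Suppose that only the entries $f_1$ and $g_{11}$ of a plant are nonzero, that $|f_1|\le1$ on $[0,K)$, and that $\sum_{k<K}|g_{11}(k)|\le\kappa$. If $\kappa$ is below a suitable constant, then $u^*(k)=R^{-1}e_1v(k)$, where, uniformly in $k$,

$$v(k)=\sum_{l=0}^{K-1}g_{11}(l-k)\big(b-Q_{11}f_1(l)\big)+O(\kappa^3).\tag{5}$$

**Proof:** Let $G_{11}$ be the Toeplitz matrix of $g_{11}$, and let $\rho=(R^{-1})_{11}$. The unconstrained minimizer of $J$ has the stated form, with

$$v=G_{11}^\top(b\mathbf 1-Q_{11}f_1)-\rho Q_{11}G_{11}^\top G_{11}v.$$

Both $G_{11}$ and $G_{11}^\top$ have gain at most $\kappa$ in the maximum norm. For small $\kappa$, therefore, $v=O(\kappa)$ and the last term is $O(\kappa^3)$. In particular, this minimizer is admissible. $\square$

Now consider $\delta$ equal tanks in a line, joined by linearized pipes of unit conductance. A pump sets the head $x_0$ of a junction through the algebraic equation $0=-x_0+u_1$. A pipe of conductance $\kappa\le1$ joins this junction to the first tank. The last tank is joined to a reservoir of head zero through a valve of conductance $\theta\in\{0,1\}$. The output $y_1$ is the head of the first tank. Further inputs are disconnected and further outputs are zero.

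Let the Euler step divided by the tank area be $1/K$. The model has nilpotency index one, and its slow part is

$$z_1(k+1)=F_\theta z_1(k)+\frac\kappa Ke_1u_1(k),\qquad y_1=e_1^\top z_1,\qquad z_1(0)=0,\tag{6}$$

$$F_\theta=I-\frac1K\big(\Lambda+\kappa e_1e_1^\top+\theta e_\delta e_\delta^\top\big),$$

where $\Lambda$ is the Laplacian of the path on $\delta$ vertices.

**Theorem 1.** Suppose $Qy^{\rm r}\ne0$. There is a constant $\kappa>0$ such that, for $K$ large and $0<\sigma\le1$, both networks (6) belong to $\mathcal P_K$ and every policy has regret $\gtrsim\tau_\delta$ on one of them.

**Proof:** For $K\ge4$, the matrix $F_\theta$ is symmetric and entrywise nonnegative. Its row sums are at most $1$ and its diagonal entries are at least $1-2/K$. So its spectral radius is at most $1$, and the scalar impulse response satisfies $0\le g_\theta(k)\le\kappa/K$. Both networks thus lie in $\mathcal P_K$.

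View $F_\theta$ as the transition matrix of a killed random walk. To pass from vertex $1$ to vertex $\delta$, the walk must make at least $\delta-1$ right steps, each of conditional probability at most $1/K$. A union bound gives the upper estimate below. Counting the paths with exactly $\delta-1$ moves gives the lower one:

$$(1-2/K)^i\binom i{\delta-1}K^{1-\delta}\le e_1^\top F_\theta^ie_\delta\le\binom i{\delta-1}K^{1-\delta}.$$

Moreover,

$$F_0^n-F_1^n=\frac1K\sum_{i+j=n-1}F_0^ie_\delta e_\delta^\top F_1^j,\qquad\sum_{i+j=n-1}\binom i{\delta-1}\binom j{\delta-1}=\binom n{2\delta-1}.$$

Since $(1-2/K)^K\ge1/16$, it follows for $1\le k\le K$ that

$$\frac{\kappa}{16K^{2\delta}}\binom{k-1}{2\delta-1}\le g_0(k)-g_1(k)\le\frac\kappa{K^{2\delta}}\binom{k-1}{2\delta-1}.\tag{7}$$

The difference of the step responses, $\Omega(k)=\sum_{j\le k}(g_0(j)-g_1(j))$, therefore satisfies

$$\frac\kappa{16K^{2\delta}}\binom k{2\delta}\le\Omega(k)\le\kappa\Big(\frac kK\Big)^{2\delta}.\tag{8}$$

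By Lemma 3, $v_0(k)-v_1(k)=b\,\Omega(K-1-k)+O(\kappa^3)$. For $k<K/2$ and $K$ large, (8) gives $\Omega(K-1-k)\gtrsim\kappa$, with a constant independent of $\kappa$. Fix $\kappa$ so small that this term dominates. Then $\|u_0^*(k)-u_1^*(k)\|\gtrsim1$ for $k<K/2$.

Take $T=\lceil\tau_\delta\rceil$, which is at most $K/2$ for large $K$. Under a common admissible input, $\|y^0(k)-y^1(k)\|\le\Omega(k)$. Hence

$$\|y^0-y^1\|^2_{[0,T)}\le(T-1)^{4\delta+1}K^{-4\delta}\le\sigma^2,$$

and Lemma 2 applies. $\square$

**Remark 1.** The power $2\delta$ in (8) counts a round trip from the pump to the valve and back to the sensor. The best early pumping depends on whether the water will eventually leak, and the sensor cannot yet show this.

**Remark 2.** Both networks are R-controllable and R-observable, since $F_\theta$ is tridiagonal with nonzero off-diagonal entries. A yes-or-no certificate of these properties, of the kind sought in [6], therefore cannot lower the regret. The networks depend on $K$ and lie within $O(1/K)$ of an uncontrollable plant. Theorem 1 concerns uniform guarantees, and says nothing about one fixed plant as $K\to\infty$.

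## 4. Extensions to Uncontrollable and Unstable Systems

The same calculation shows that exactly uncontrollable modes cost almost as much. It also shows that condition 3 of Definition 1 is needed for a regret exponent below one.

**Theorem 2.** Suppose $Qy^{\rm r}\ne0$, $\delta\ge2$, $0<\sigma\le1$ and $K$ is large. There are two plants in $\mathcal P_K$ that differ only in their uncontrollable part, and so have the same $g$, such that every policy has regret $\gtrsim\tau_{\delta-1}$ on one of them.

**Proof:** Take the chain (6) with $\delta-1$ tanks and inlet conductance $1/2$, and replace its pump by a reservoir of constant head $1$. Let $\Omega$ be the corresponding function in (8). Add a separate actuated tank

$$x_a(k+1)=x_a(k)+\kappa u_1(k)/K,\qquad x_a(0)=0,\qquad\kappa\le1/2.$$

Let $y_1$ be $x_a$ minus the head of the first tank of the chain. Then $|y_1|\le1$. The slow matrix, including the reservoir state, is annihilated by $(z-1)\det(zI-F_\theta)$, which has degree $\delta$. So both plants lie in $\mathcal P_K$.

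Lemma 3 gives

$$v_0(k)-v_1(k)=\frac{Q_{11}\kappa}K\sum_{k<l<K}\Omega(l)+O(\kappa^3).$$

For a small constant $\kappa$, this is $\gtrsim1$ for all $k<K/2$. The outputs differ by $\Omega(k)\le(k/K)^{2(\delta-1)}$. Apply Lemma 2 with $T=\lceil\tau_{\delta-1}\rceil$. $\square$

**Theorem 3.** Suppose $Qy^{\rm r}\ne0$, $\sigma\ge4K^{-1/2}$ and $K$ is large. If condition 3 of Definition 1 is dropped, every policy has worst-case regret $\gtrsim K/\log K$, already for $\delta=1$.

**Proof:** Let $\lambda=K^{1/(K-1)}$. Take $f=0$ and $g_{11}(k)=\pm\kappa(\lambda-1)\lambda^{k-1}/K$ for $k\ge1$, with all other entries zero. The step responses are $\pm\kappa(\lambda^k-1)/K$, so the outputs are bounded by $\kappa\le1$.

Put $T=\lfloor(K-1)/\log K\rfloor$. For $k<T$ we have $\lambda^k\le \mathrm e$, so the outputs differ by at most $4\kappa/K$. For these $k$, the step responses at time $K-1-k$ have magnitude at least $\kappa(1/\mathrm e-1/K)$. Lemmas 3 and 2 now apply with a small constant $\kappa$. $\square$

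## 5. Data-Driven Control with Near-Optimal Regret

We next show that, up to logarithms, nothing in $\mathcal P_K$ is harder than the chain of tanks. This includes non-causal, multivariable and undamped oscillatory plants.

**Theorem 4.** For $K$ large and $0\le\sigma\le1$, there is a policy with regret $\lesssim\tau_\delta\log^3K$ on every plant in $\mathcal P_K$.

The policy computes $u^*$ by projected gradient descent. Each gradient involves the plant's response to signals of length $K$, and each such response is estimated from a short experiment. By adding artificial noise we may assume $\sigma\ge K^{-2\delta}$, which leaves $\tau:=\tau_\delta$ unchanged. Then $\tau^{2\delta+1/2}=\sigma K^{2\delta}$. Lemmas 4–6 are proved in the appendix.

### 5.1. Least-squares models

**Lemma 4.** There is a set $\mathcal M$ of responses $(f',g')$ of plants in $\mathcal P_K$, with $\log|\mathcal M|\lesssim\log K$, such that the following holds for every plant in $\mathcal P_K$.

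(a) Some $(f^\circ,g^\circ)\in\mathcal M$ agrees with $(f,g)$ entrywise to within $\sigma K^{-2}$ at all $k<K$.

(b) Under any policy, with probability at least $1-1/K$, for all $t\le K$ every minimizer $(\hat f,\hat g)$ of $\|\tilde y-f'-g'*u\|_{[0,t)}$ over $\mathcal M$ satisfies

$$\|\hat f-f^\circ+(\hat g-g^\circ)*u\|_{[0,t)}\lesssim\sigma\sqrt{\log K}.\tag{9}$$

### 5.2. Short experiments for long responses

Let $v:[0,K)\to[-1,1]$ be a signal and $j$ an input channel. A *query* estimates $g*(ve_j)$. It uses a block length $h\ge s$, an amplitude $\eta\in(0,1]$ and an admissible baseline $\bar u$. All of these are fixed when the query starts. Put

$$n_h=\lceil K/h\rceil,\qquad\mu=\sqrt{2\log(96K)},\qquad n_1=\lceil32\log(K^2|\mathcal M|)\rceil.$$

For $0\le i<n_h$, define the block $v_i(k)=v(ih+k)$ on $[0,h)$, and set it to zero elsewhere.

The query consists of $n_1$ consecutive slots, followed by $h$ waiting steps. Each slot has local time axis $W=[-h,(2\delta+1)h)$. At the start of a slot, draw independent uniform signs $\varepsilon_i$ and apply

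$$u=(1-\eta)\bar u+\frac\eta\mu\,w\,e_j,\qquad w=n_h^{-1/2}\sum_i\varepsilon_iv_i.\tag{10}$$

Here $\bar u$ is read in absolute time and $w$ in local time. The second term is omitted if $\max_k|w(k)|>\mu$, and also during the waiting steps. The input is therefore admissible.

After the waiting steps, all measurements up to the end of the last slot are available. The query computes the least-squares model from them and returns $\hat g*(ve_j)$ on $[0,K)$.

**Lemma 5.** With probability at least $1-2/K$, the conclusion of Lemma 4(b) holds and every query completed during the run satisfies

$$|(\hat g-g)*(ve_j)|_h\lesssim\eta^{-1}(\tau/h)^{2\delta+1/2}\log K.\tag{11}$$

### 5.3. Gradient descent with local errors

An input computed early in the run is used only on a short interval. A mean-square error bound over the whole run would therefore be too weak, and we need a bound in $|\cdot|_h$. Let $Q$ and $R$ act on signals pointwise in time, and put

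$$\Phi(u)=\tfrac12\nabla J(u)=G^\top Q(f+Gu-y^{\rm r})+Ru,\qquad\alpha=(\|R\|+4mpM^2\|Q\|)^{-1}.$$

Let $\Pi$ clip each coordinate to $[-1,1]$.

**Lemma 6.** There is a positive integer $n_2\lesssim\log K$ with the following property for every plant in $\mathcal P_K$ and every $h\ge1$. If

$$u^{(0)}=0,\qquad u^{(n+1)}=\Pi\big(u^{(n)}-\alpha(\Phi(u^{(n)})+\omega^{(n)})\big),\qquad|\omega^{(n)}|_h\le\epsilon,\tag{12}$$

then $|u^{(n_2)}-u^*|_h\lesssim\epsilon+1/K$.

### 5.4. Proof of Theorem 4

Put $h_0=\lceil s\tau\log K\rceil$, $h_i=2^ih_0$ and $\eta_i=2^{-5i/4}$. The policy proceeds as follows and stops when time $K$ is reached.

1. Apply zero input for $(2\delta+1)h_0$ steps. Keep the least-squares estimate $\hat f$ obtained from $[0,2\delta h_0)$, and set $\bar u^0=0$.
2. In epoch $i=0,1,\dots$, perform $n_2$ steps of (12), estimating each gradient by queries with parameters $(h_i,\eta_i,\bar u^i)$. Call the result $\bar u^{i+1}$.

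To estimate $\Phi(u)$, first use $m$ queries to obtain an estimate $\widehat{Gu}$ of $Gu$. Then form $\chi=Q(\hat f+\widehat{Gu}-y^{\rm r})$, which is bounded by a constant because all models satisfy (3). With $\check\chi(k)=\chi(K-1-k)$,

$$(G^\top\chi)_j(k)=\sum_{l=1}^p(g_{lj}*\check\chi_l)(K-1-k).$$

So $mp$ further queries, scaled by a constant, estimate $G^\top\chi$. Adding $Ru$ gives the gradient estimate. Epoch $i$ thus lasts at least $h_i$ and at most $O(h_i\log^2K)$ steps.

By (3), $\nabla J$ has bounded entries on the admissible set. Hence

$$J(u)-J(u^*)\lesssim\sum_{k<K}\|u(k)-u^*(k)\|\lesssim K.\tag{13}$$

The exceptional event of Lemma 5 therefore contributes $O(1)$ to the regret, and we work outside it. The initial phase and epoch $0$ contribute $O(h_0\log^2K)$ to the sum in (13). If the run ends during them, we are done.

By (9) and Lemma 1(a) with $d=2\delta$,

$$|\hat f-f|_{h_0}\lesssim\sigma\sqrt{\log K}\;h_0^{-1/2}(K/h_0)^{2\delta-1}=\sqrt{\log K}\,\Big(\frac\tau{h_0}\Big)^{2\delta+1/2}\frac{h_0}K\le\frac{h_0}K.$$

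Since $2\delta+1/2\ge5/2$, each query in epoch $i$ has error $\lesssim\eta_i^{-1}2^{-5i/2}=\eta_i$ by (11). By (3), $G^\top Q$ has bounded gain in every norm $|\cdot|_h$. The gradient errors are therefore $\lesssim\eta_i+h_0/K$ in $|\cdot|_{h_i}$. For each completed epoch, Lemma 6 gives

$$|\bar u^{i+1}-u^*|_{h_i}\lesssim\eta_i+h_0/K.$$

Let $t_{i+1}$ be the number of steps executed in epoch $i+1$. There the applied input differs from $\bar u^{i+1}$ by $O(\eta_{i+1})$ at each time. Covering the epoch by intervals of length $h_i$ bounds its contribution to (13) by $O\big((t_{i+1}+h_i)(\eta_i+h_0/K)\big)$. The sum of $t_{i+1}+h_i$ over completed epochs $i$ is at most $2K$. The total is thus

$$\lesssim h_0\log^2K\sum_{i\ge0}2^{-i/4}+h_0\lesssim\tau\log^3K.\qquad\square$$

**Corollary 1.** If $Qy^{\rm r}\neq0$, $0<\sigma\le1$ and $K$ is large, then

$$\tau_\delta\ \lesssim\ \inf_{\text{policies}}\ \sup_{\mathcal P_K}\ \big(\mathbb EJ(u)-J(u^*)\big)\ \lesssim\ \tau_\delta\log^3K.$$

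**Remark 3.** The excitation order $L+\delta+s-1$ of [6] treats $\delta$ and $s$ alike. Under noise, $\delta$ sets the exponent, while $s$ enters only the constants. These constants are not optimized and deteriorate quickly with $\delta$. The policy searches over $K^{O(1)}$ models and is not proposed as a practical algorithm.

## 6. Applications to DeePC of Descriptor Systems

On the networks (6), any causal implementation of DeePC with admissible inputs is a policy with $s=1$. This holds whatever its horizons, regularization or rule for updating the data. Theorem 1 thus bounds the regret of all such variants from below.

The example also limits the initial data segment itself. With exact data, the fundamental lemma determines either network from a number of samples independent of $K$. With noise, that many samples cannot support prediction over the run.

**Corollary 2.** Consider the two networks of Theorem 1, with $K$ large and $0<\sigma\le1$. Take any estimate, based on the first $T$ samples, of the value $y_1(K-1)$ that the input $u_1\equiv1$ would produce. Its mean absolute error is $\gtrsim1$ on one of the networks in each of the following cases:

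1. $T\le\tau_\delta$, and the experiment is generated by an arbitrary policy;
2. $T\le\sigma^{1/(2\delta)}K$, and the experiment uses admissible, independent, zero-mean inputs drawn in advance.

**Proof:** The two target values differ by $\Omega(K-1)\gtrsim1$. As in Lemma 2, it suffices to verify (4). Case 1 was verified in the proof of Theorem 1. In case 2, independence and (7) give

$$\mathbb E\|y^0-y^1\|^2_{[0,T)}\le T\sum_{k<T}(g_0(k)-g_1(k))^2\le(T/K)^{4\delta}\le\sigma^2.\qquad\square$$

Case 2 covers the independent uniform excitation used in the power network study of [6]. At a fixed noise level, such excitation must occupy a fixed fraction of the run before it separates the two networks. This is why the probe (10) is assembled from the signal whose response is wanted. Neither statement contradicts [6], which assumes exact data.

## 7. Conclusion

For non-explosive descriptor systems with bounded inputs, bounded outputs and Gaussian sensor noise, we have determined the minimax regret of quadratic tracking up to a factor $\log^3K$. A learning phase of fixed length, which suffices for exact data without controllability, has no uniform counterpart under noise. At a fixed noise level the worst-case cost grows with exponent $4\delta/(4\delta+1)$, and a line of $\delta$ slow water tanks already forces it. The logarithmic gap, efficient implementation and the effect of process noise remain open.

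## Appendix: Proofs of Lemmas 4–6

**Proof of Lemma 4.** (a) Multiply the minimal polynomial of $A_1$ by a power of $z$ to make its degree $\delta$. The pair $(f,g)$ is determined by the coefficients of this polynomial, by $f(0),\dots,f(\delta-1)$, and by $g(1-s),\dots,g(\delta)$. These are $O(1)$ parameters, each of size $O(1)$.

Suppose the parameters of two plants differ by at most $\gamma$, and let $a,a'$ be corresponding entries of $f$ or of $g(\cdot+1)$. Within the run, $a-a'$ obeys the recurrence of $a$ with initial values and forcing terms of size $O(\gamma)$, by (3). Superposition and Lemma 1(a) with $h=1$ give $|a-a'|\lesssim\gamma K^\delta$ there.

Divide the parameter box into cells of side $cK^{-3\delta-2}$ for a small constant $c$. Pick one plant from each cell that contains one. Since $\sigma\ge K^{-2\delta}$, this gives $\mathcal M$.

(b) For a fixed model, put $\Delta=f'+g'*u-y$. The value $\Delta(k)$ depends on inputs up to time $k+s-1$, hence only on noise before time $k$ and on the policy's randomness. With norms and inner products taken on $[0,t)$, it follows that

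$$\mathbb E\exp\Big(\pm\frac{\langle\Delta,\xi\rangle}{2\sigma}-\frac{\|\Delta\|^2}{8\sigma^2}\Big)=1.$$

Put $\Gamma=\log(2K^2|\mathcal M|)$. By Markov's inequality and a union bound, with probability at least $1-1/K$,

$$2\sigma|\langle\Delta,\xi\rangle|\le\tfrac12\|\Delta\|^2+4\sigma^2\Gamma$$

for all models and all $t$. The least-squares model minimizes $\|\Delta\|^2-2\sigma\langle\Delta,\xi\rangle$. Comparing it with $(f^\circ,g^\circ)$ gives $\|\hat\Delta\|^2\le3\|\Delta^\circ\|^2+16\sigma^2\Gamma$. By (a), $\|\Delta^\circ\|\lesssim\sigma$, and (9) follows. $\square$

**Proof of Lemma 5.** Condition on the history at the start of a query that ends within the run, so that $h\le K$. Fix $(f',g')\in\mathcal M$ and put

$$a=(g'-g^\circ)e_j,\qquad V=\frac1{n_h}\sum_i\|a*v_i\|_W^2.$$

In one slot, $X=\|a*w\|_W^2$ is a positive semidefinite quadratic form in the signs. Thus $\mathbb EX=V$ and $\mathbb EX^2\le3V^2$. The Paley–Zygmund inequality gives $\mathbb P(X\ge V/2)\ge1/12$. Hoeffding's inequality gives

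$$\mathbb P\big(\max_k|w(k)|>\mu\big)\le2K\exp(-\mu^2/2)=1/48.$$

So the event that $X\ge V/2$ and the probe is applied has probability at least $1/16$. This event is invariant under reversing all the signs.

On this event, the signal $f'-f^\circ+(g'-g^\circ)*u$ equals $\zeta+(\eta/\mu)\,a*w$ on the slot. Here $\zeta$ is fixed before the signs are drawn, because the baseline is fixed and the next probe starts at least $h\ge s$ steps after the slot. Any two vectors satisfy $\max_\pm\|\zeta\pm\zeta'\|\ge\|\zeta'\|$. Hence, with conditional probability at least $1/32$, the squared norm of this signal on the slot is at least $\eta^2V/(2\mu^2)$.

The probability that this fails in all $n_1$ slots is at most $(K^2|\mathcal M|)^{-1}$. Take a union bound over the models and the at most $K$ queries, and intersect with the event of Lemma 4(b). With probability at least $1-2/K$, the least-squares model of every query then has

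$$\sqrt V\lesssim\eta^{-1}\mu\sigma\sqrt{\log K}\lesssim\eta^{-1}\sigma\log K.\tag{14}$$

It remains to extrapolate. The signal $a*v_i$ vanishes before time $-h$. From time $h$ on, each of its entries is a sequence in $\mathcal E_{2\delta}$. Since $W$ contains $[-h,h)$ and $[h,(2\delta+1)h)$, Lemma 1(a) gives

$$\|a*v_i\|_{[lh,(l+1)h)}\le(2n_h+1)^{2\delta-1}\|a*v_i\|_W\qquad\text{for all integers }l\le n_h.$$

The signal $v$ is the sum of the blocks $v_i$ delayed by $ih$. By the triangle and Cauchy–Schwarz inequalities, on $[0,K)$,

$$|a*v|_h\lesssim h^{-1/2}n_h^{2\delta-1}\sum_i\|a*v_i\|_W\le h^{-1/2}n_h^{2\delta}\sqrt V.$$

Insert (14), $n_h\le2K/h$ and $\sigma K^{2\delta}=\tau^{2\delta+1/2}$. Replacing $g^\circ$ by $g$ adds only $O(\sigma/K)$, which is absorbed. This proves (11). $\square$

**Proof of Lemma 6.** Let $Z=I-\alpha(G^\top QG+R)$. By (3), $\|G\|^2\le4mpM^2$, so $\|Z\|\le1-\alpha\lambda_{\min}(R)<1$. We have $u^*=\Pi(u^*-\alpha\Phi(u^*))$, and $\Pi$ acts coordinatewise. The errors $\Delta^{(n)}=u^{(n)}-u^*$ therefore satisfy

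$$\Delta^{(n+1)}=\Theta_n(Z\Delta^{(n)}-\alpha\omega^{(n)}),\tag{15}$$

where $\Theta_n$ is diagonal with entries in $[0,1]$.

Call a finitely supported sequence on $\mathbb Z$ *bell-shaped* if it is nonnegative, even, and nonincreasing on $\mathbb N_0$. Such sequences are the nonnegative combinations of indicators of symmetric intervals, so they are closed under convolution. By Lemma 1(b) and (3), $\|g(k)\|$ for $k<K$ has a bell-shaped majorant with sum $O(1)$. The terms with $k\le0$ are covered by adding a constant multiple of the indicator of $|k|<s$. Consequently, the block norms $\|Z(k,l)\|$ also have such a majorant in $k-l$.

Fix a constant $n_0$ with $(1-\alpha\lambda_{\min}(R))^{n_0}\le1/16$. There are then a constant $\Psi\ge1$ and a bell-shaped $\psi$ with $\sum_k\psi(k)\le\Psi$ such that every product $Y$ of $n_0$ factors $\Theta_nZ$ satisfies

$$\|Y\|\le1/16,\qquad\|Y(k,l)\|\le\psi(k-l).$$

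We construct one norm in which all these products contract. Put $\ell_0=h$. Let $\ell_{j+1}$ be the least integer with $\sum_{\ell_j<|i|\le\ell_{j+1}}\psi(i)\ge1/8$, and stop at $j=j_*$ when there is none. Then $j_*\le8\Psi$.

Let $I$ be an interval of length $\ell_j$, and let $I^+$ be its enlargement by $\ell_j$ on both sides. We bound $\ell_j^{-1/2}\|Yx\|_I$. The part of $x$ on $I^+$ contributes at most $(\sqrt3/16)|x|_{\ell_j}\le|x|_{\ell_j}/8$. At each $k\in I$, the remaining part contributes at most

$$\sum_{|i|>\ell_j}\psi(i)\|x(k-i)\|.$$

The terms with $|i|<\ell_{j+1}$ have total weight below $1/8$. By Minkowski's inequality they contribute at most $|x|_{\ell_j}/8$. For $j=j_*$, this argument covers all the terms.

For $j<j_*$, group the other terms into blocks of length $\ell=\ell_{j+1}$. By Cauchy–Schwarz and monotonicity, their sum at each $k$ is at most

$$2\sum_{n\ge1}\psi(n\ell)\,\ell\,|x|_\ell\le\Psi|x|_\ell.$$

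Therefore

$$|Yx|_{\ell_j}\le\tfrac14|x|_{\ell_j}+\Psi|x|_{\ell_{j+1}},$$

with the last term absent for $j=j_*$. The norm $|x|_*=\sum_{j=0}^{j_*}(4\Psi)^j|x|_{\ell_j}$ thus satisfies

$$|Yx|_*\le\tfrac12|x|_*,\qquad|x|_h\le|x|_*\lesssim|x|_h.$$

Each factor $\Theta_nZ$ has bounded gain in $|\cdot|_h$, by its summable majorant. So (15) gives $|\Delta^{(n+n_0)}|_*\le\frac12|\Delta^{(n)}|_*+O(\epsilon)$. Since $|\Delta^{(0)}|_*\lesssim1$, the choice $n_2=n_0\lceil\log_2K\rceil$ proves the lemma. $\square$
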